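# The cost of greedy sampling in sparse entropy-regularized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a kernel with $m$ nonzero entries, the Sinkhorn algorithm runs in time nearly linear in $m$. The known bounds for Greenkhorn and Greedy Stochastic Sinkhorn are instead quadratic in the dimension $n$. We show that for Greenkhorn this cannot be improved, even with fewer than $2n$ nonzero entries and nearly uniform marginals. On the same class of problems, sampling proportionally to a fixed power $\alpha$ of the violations runs in nearly linear time. This advantage disappears when $\alpha$ reaches order $\log n$, a threshold that we locate up to a factor $\log\log n$. For arbitrary marginals, the worst-case cost at fixed accuracy and initial dual gap has order exactly $m(n^2/m)^{\alpha/(1+\alpha)}$. The main lower bounds come from scaling problems on which greedy updates evaluate Boolean formulas.

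## 1 Introduction

Entropic regularization (Cuturi, 2013) turns optimal transport between two histograms of $n$ points into the problem of rescaling the rows and columns of an $n\times n$ kernel. In large problems this kernel is often sparse, because most routes are forbidden or because small entries are truncated at low penalization (Schmitzer, 2019). The Sinkhorn algorithm takes full advantage of this. At fixed accuracy, its running time is nearly linear in the number $m$ of nonzero entries (Altschuler et al., 2017; Chakrabarty and Khanna, 2018).

The Greenkhorn algorithm of Altschuler et al. (2017) rescales only the most violated row or column. Abid and Gower (2018) obtained it as a limit of their Greedy Stochastic Sinkhorn algorithms, which sample a row or column with a probability that increases with its violation. They proved a bound of $O(n\epsilon^{-2}\log(s/\ell))$ iterations, where $s$ is the total mass of the kernel and $\ell$ its smallest entry, and observed that this bound is the same for every sampling rule. They also showed how to perform an iteration in $O(n)$ operations. The resulting total cost is quadratic in $n$.

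Later work improved the dependence of Greenkhorn on $\epsilon$ (Lin et al., 2019; Luo et al., 2023) and gave lower bounds on the number of Sinkhorn iterations (He, 2025, 2026; Wang, 2026). These results leave open whether $n^2$ can be replaced by $m$. The closest work is that of Altschuler and Parrilo (2020) on the related problem of matrix balancing. They prove upper bounds proportional to $m$ for uniform selection and to $n^2$ for greedy selection. We know of no earlier lower bound showing that such a gap is real.

**Our contribution:** We show that the answer depends on the sampling rule. Greenkhorn attains its dense bound $n^2\log(s/\ell)$ on kernels whose support is a forest. The stochastic rules avoid this loss for nearly uniform marginals, until they become too greedy, and we locate the transition for both the polynomial and the softmax rules. For arbitrary marginals we find the exact worst-case exponent of every polynomial rule. Finally, a reduction from Orthogonal Vectors shows that the obstacle for Greenkhorn applies to any implementation.

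### 1.1 The sparse scaling problem

Let $r,c\in\mathbb R^n$ be positive probability vectors and let $A_{ij}=e^{-\lambda C_{ij}}$, where an infinite cost $C_{ij}$ marks a forbidden route. For positive vectors $u,v$, put $P_{ij}=u_iA_{ij}v_j$. The regularized transport plan is the matrix $P^*$ of this form with row sums $r$ and column sums $c$. An *instance* is a triple $(A,r,c)$ for which $P^*$ exists. From now on, $\ell$ is the smallest positive entry of $A$.

**Notation:** A *line* is a row or a column. Line $i\in\{1,\dots,2n\}$ has marginal $w_i$, where $w=(r,c)$, and current sum $\sigma_i$ in $P$. Its *error* is $|w_i-\sigma_i|$, and $\mathrm{dist}$ is the sum of all errors. Its *violation* is $\rho_i=\rho(w_i,\sigma_i)$, where
$$\rho(a,b)=b-a+a\log(a/b).$$
With $z=(\log u,\log v)$, the dual objective is $f(z)=\sum_{ij}P_{ij}-\langle w,z\rangle$. If $z^*$ gives $P^*$, then
$$f(z)-f(z^*)=\sum_{A_{ij}>0}\rho(P^*_{ij},P_{ij}).\tag{1}$$

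### 1.2 Greenkhorn and Greedy Stochastic Sinkhorn

Both algorithms start from $z=0$ and take an accuracy $0<\epsilon\le1$. While $\mathrm{dist}\ge\epsilon$, they select a line and rescale it to match its marginal.

Greenkhorn selects a line of largest violation, with arbitrary tie-breaking. Greedy Stochastic Sinkhorn selects line $i$ with probability
$$g(\rho_i)/Z,\qquad Z=\sum_j g(\rho_j),$$
where $g\ge0$ is nondecreasing and is positive on $(0,\infty)$. The examples of Abid and Gower are the *polynomial rule* $g(t)=t^\alpha$, with uniform sampling as the case $\alpha=0$, and the *softmax rule* $g(t)=e^{t/T}$. We regard Greenkhorn as the case $\alpha=\infty$.

## 2 The work of a run

On a sparse kernel, the cost of an iteration depends on the selected line.

**Definition 1.** Let $d_i$ be the number of nonzero entries in line $i$. The *work* $W$ of a run is the sum of $d_I$ over all its iterations, where $I$ is the selected line.

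Any implementation that reads the selected line, including that of Abid and Gower, needs $\Omega(W)$ operations. Conversely, an update changes at most $d_I+1$ violations. Storing their partial maxima, or the partial sums of their weights, in a binary tree gives $O(m+W\log n)$ operations in total (compare Nutini et al., 2015).

Our bounds use three parameters:
$$\Delta=f(0)-f(z^*),\qquad R=\max\Big\{1,\min_{z^*}\|z^*\|_\infty\Big\},\qquad \beta=n\max_i w_i.$$
They measure the initial dual gap, the size of the scaling factors and the imbalance of the marginals. By (1), $\Delta\le s-1+\log(1/\ell)$. All our examples have $1/2\le s\le2$, so that $\Delta=O(\log(s/\ell))$. For comparison, the usual analysis of Sinkhorn gives $W=O(m+m\Delta/\epsilon^2)$.

## 3 Complexity analysis

We state the three main results and comment on them before turning to the proofs.

**Theorem 2 (Greenkhorn).** *There is a constant $C_0$ such that, for every $n\equiv5\pmod 6$ and $L\ge C_0\log n$, some instance has*
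$$m<2n,\qquad w_i=\Theta(1/n)\ \text{ for all } i,\qquad R,\Delta=O(L),\qquad \log(s/\ell)=\Theta(L),$$
*and Greenkhorn with any $\epsilon\le10^{-8}$ needs work $W=\Omega(n^2L)$ on it.*

**Theorem 3 (Threshold for nearly linear work).**

*(a) On every instance, Greedy Stochastic Sinkhorn satisfies*
$$\mathbf E[W]\le mR\Big(4+\frac{72\,\Gamma\Delta}{\epsilon^2}\Big),\qquad\text{where }\ \Gamma=\frac{g(2R\beta/n)}{g(\epsilon^2/(24n))}.$$

*(b) For infinitely many $n$, there are an instance with $m<2n$, $\beta\le8$ and $R,\Delta=O(\log^2n)$, and an accuracy $\epsilon=\Omega(1/\log^2n)$, with the following property. If $g(t)/t^{20\log n}$ is nondecreasing for $t\ge1/(n\log^5n)$, then $W\ge n^{6/5}$ with probability at least $1/2$.*

**Theorem 4 (Arbitrary marginals).**

*(a) For $0\le\alpha\le\infty$, the polynomial rule satisfies*
$$\mathbf E[W]\le12\,m\Big(\frac{n^2}{m}\Big)^{\alpha/(1+\alpha)}\frac{\Delta}{\epsilon^2}.$$

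*(b) Fix $0<\alpha<\infty$, $1\le\gamma<2$ and $\epsilon\le1/8$. For infinitely many $n$, there is an instance with $m=\Theta(n^\gamma)$ and $\Delta\le1$ on which*
$$\mathbf E[W]=\Omega\big(m(n^2/m)^{\alpha/(1+\alpha)}\big).$$
*If we also require $R\le3$ and $\log(s/\ell)=O(\log n)$, the same holds with exponent $\alpha/(1+2\alpha)$.*

These theorems have the following consequences.

1. At fixed $\epsilon$, Theorem 2 matches the upper bound for dense kernels. On the same instance with $L=\Theta(\log n)$, every fixed $\alpha$ has expected work $O(n\log^{2+\alpha}n)$. Randomizing the greedy choice therefore saves a factor $n/\mathrm{polylog}(n)$.

2. Suppose that $R,\beta,\Delta$ and $1/\epsilon$ are polylogarithmic in $n$. The polynomial rule has $\Gamma=(48R\beta/\epsilon^2)^\alpha$, so its expected work is $m^{1+o(1)}$ when $\alpha=o(\log n/\log\log n)$. Theorem 3(b) excludes this for $\alpha\ge20\log n$.

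3. In the same regime, the softmax rule has nearly linear work for $T\ge R\beta/n$, since then $\Gamma\le e^2$. Theorem 3(b) excludes this for $T\le1/(20n\log^6n)$.

4. The rule $\alpha=1$ performed best in the experiments of Abid and Gower. At fixed $\Delta$ and $\epsilon$, its worst-case work has order $n\sqrt m$. Among the polynomial rules, only uniform sampling is nearly linear for all marginals.

### 3.1 Useful lemmas

The first lemma collects standard facts. Part (a) is due to Altschuler et al. (2017), and (c) is the sup-norm stability used for Greenkhorn by Lin et al. (2019).

**Lemma 5.**

*(a) Selecting line $i$ adds $h=\log(w_i/\sigma_i)$ to $z_i$ and decreases $f$ by $\rho_i=w_i(e^{-h}-1+h)$.*

*(b) For $a,b>0$,*
$$\frac{(a-b)^2}{2\max(a,b)}\le\rho(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.\tag{2}$$
*Moreover, $\mathrm{dist}\ge\epsilon$ implies $\sum_i\rho_i\ge\epsilon^2/6$.*

*(c) If line $i$ matches its marginal at a point $z'$, then selecting $i$ at $z$ does not increase $\|z-z'\|_\infty$.*

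*Proof.* Part (a) follows by substitution, and (2) follows from $\rho(a,b)=\int_a^b(t-a)t^{-1}dt$. Since $\sum_i\max(w_i,\sigma_i)\le2+\mathrm{dist}$, the Cauchy–Schwarz inequality gives
$$\sum_i\rho_i\ge\frac{\mathrm{dist}^2}{2(2+\mathrm{dist})}\ge\frac{\epsilon^2}{6}.$$
For (c), say that $i$ is a row. After the update, $u_i/u_i'=(Av')_i/(Av)_i$, which lies between the smallest and the largest of the ratios $v_j'/v_j$. ∎

The next lemma applies the telescoping argument of Abid and Gower to a general cost.

**Lemma 6.** *Assign a nonnegative cost to each iteration. Suppose that, in every reachable state with $\mathrm{dist}\ge\epsilon$, the expected cost of the next iteration is at most $B$ times the expected violation of the selected line. Then the expected total cost is at most $B\Delta$.*

*Proof.* Take expectations and sum over the iterations. By Lemma 5(a), the violations of the selected lines add up to at most $\Delta$. ∎

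### 3.2 Instances that evaluate formulas

A scaling factor moves in a bounded range, so to have a dense row selected many times we make its factor oscillate. The row will hold the value of a Boolean formula whose inputs change one at a time. Making a greedy rule evaluate a circuit is an idea known from the simplex method (Fearnley and Savani, 2015). The mechanism here is specific to matrix scaling.

A *formula* is a rooted tree whose leaves are distinct variables and whose other nodes are AND and OR gates, with one or more inputs. We require that the root is an AND gate, that the gate types alternate, and that the parent of each variable is an OR gate.

Take one or several disjoint formulas, with $V$ variables and $N\le4V$ nodes in total. Let $D$ be the largest number of gates on a path from a root to a leaf. Set
$$\delta=\frac{10^{-5}}{D^2},\qquad \mu=\frac{\delta}{4D},\qquad Q=11(2N)^D,$$
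and choose $K\ge Q^3$. Each variable is declared *rising* (initially false) or *falling* (initially true), and is given a *level* $\theta\in[17\delta^2,19\delta^2]$.

We define two matrices $A$ and $P^*$ with the same support. The marginals are the line sums of $P^*$. At the end, we divide everything by the total mass $\Sigma$ of $P^*$. This divides errors and violations by $\Sigma$ and does not affect the updates. Entries, errors and violations below are given before this division.

**Gates.** Each AND gate is a row and each OR gate is a column. Each variable is represented in the tree by a row, so every tree edge is a matrix entry. On edges between gates, $A$ equals $\mu$.

A gate at depth $j$ has marginal $j\mu$, where roots have depth $1$. We define $P^*$ from the roots down: subtract from this marginal the entry shared with the parent, and split the rest equally among the children. The rest is at least $\mu$, so these entries lie in $[\mu/N,D\mu]$.

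**Variables.** A variable has two rows $a,b$ and two columns $a',b'$. Row $a$ is joined to the parent gate $p$, and we write $\phi^*$ for the entry of $P^*$ on that edge. On the rows $(a,b)$ and columns $(p,a',b')$, set
$$\text{rising:}\quad A=\begin{pmatrix}\mu/K&t_0&\delta/K\\0&0&6\end{pmatrix},\qquad P^*=\begin{pmatrix}\phi^*&1&10\delta-\phi^*\\0&0&6+\delta\end{pmatrix},$$
$$\text{falling:}\quad A=\begin{pmatrix}\mu&t_0&0\\0&\delta/K&6\end{pmatrix},\qquad P^*=\begin{pmatrix}\phi^*&1-\phi^*&0\\0&10\delta+\phi^*&6+\delta\end{pmatrix}.$$
Choose $t_0$ so that column $a'$ initially has its sum in $[1,1+10\delta]$ and violation exactly $\theta$. This is possible by continuity. By (2), the initial error $e_0$ of this column lies in $[5.8\delta,6.2\delta]$. We call $b$ and $b'$ the *anchors*.

**Padding.** There are at least as many OR gates as AND gates. To make the matrix square, add isolated $2\times1$ blocks with $A=P^*=(1,1)^\top$. Their violations are always zero.

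Counting lines and masses gives $2V\le n\le2N$ and $7V\le\Sigma\le8N$, hence $\beta\le8$. The bipartite graph of the support is a forest, so $m<2n$.

For the same reason, $P^*$ is a scaling of $A$: put $z^*=0$ at each root and on the padding, and solve along the edges. A path from a root uses fewer than $D$ edges between gates, on which $|\log(P^*_{ij}/A_{ij})|\le\log N$. It uses at most four further edges, on which this quantity is $O(\log K)$. Therefore
$$R,\Delta=O(\log K),\qquad \log(s/\ell)=\Theta(\log K).\tag{3}$$

A variable is *asleep* until its column $a'$ is first selected. That iteration *flips* it, which reverses its truth value. An iteration is *nearly greedy* if the selected violation is at least $3/4$ of the largest one.

The idea is as follows. The marginals of $a$ and $a'$ differ by $10\delta$, and initially the two lines share this discrepancy. After a flip it falls almost entirely on one line at a time. The pair then outranks every sleeping variable until the entry $\delta/K$ has grown by a factor of order $K$.

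**Lemma 7.** *Consider a state reached by nearly greedy iterations in which some variable is still asleep.*

*(i) The column $a'$ of each sleeping variable has violation equal to its level. After normalization, $\mathrm{dist}\ge\delta V/\Sigma\ge\delta/32$.*

*(ii) Suppose also that all violations are below $26\delta^2$, as they are just before a nearly greedy flip. Then each root has scaling factor $u\ge1/Q$ if its formula is true, and $u\le Q/K$ if it is false.*

*Proof.* **Step 1: the gates.** Call a state *calm* if every gate has error at most $\mu/4$. By (2), a state that is not calm has a violation of at least
$$\frac{(\mu/4)^2}{2(D+1/4)\mu}\ge\frac{\mu}{40D}=625\delta^2.\tag{4}$$

Define the *signal* $\xi$ of a node to be $u$ for an AND gate, $1/v$ for an OR gate, $u_a/K$ for a rising variable and $u_a$ for a falling variable. The tree edge between a row $i$ and a column $j$ then carries the entry $\mu\xi_i/\xi_j$.

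In a calm state, consider a gate at depth $j$. The entries joining it to its children sum to at most $2D\mu$, and to at least
$$(j\mu-\mu/4)-((j-1)\mu+\mu/4)=\mu/2.$$
Hence its signal satisfies
$$\xi^{-1}\sum_{\text{children }i}\xi_i\in[\tfrac12,2D]\quad\text{(OR)},\qquad \xi\sum_{\text{children }i}\xi_i^{-1}\in[\tfrac12,2D]\quad\text{(AND)}.\tag{5}$$

**Step 2: an invariant.** For a given variable, let $\phi=P_{ap}$ and $t=P_{aa'}$, and let $q$ be the current value of the entry that started at $\delta/K$. We prove by induction along the run that no anchor and no line of a sleeping variable has been selected, and that every variable satisfies
$$\phi\le\frac\delta2,\qquad q\le10.5\delta,\qquad \frac qt\le\frac{10.5\delta}{1-\delta/2},\qquad t\ge1-\delta,\qquad t+q\le1+10.5\delta.\tag{6}$$
This holds initially. When it holds, (2) gives three bounds.

- The lines $a,a'$ have sums in $[1-\delta,1+11\delta]$ and violations at most $62\delta^2$.
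- Anchors have errors at most $12\delta$, with sums and marginals at least $6$. Their violations are at most $12\delta^2$.
- Row $a$ of a sleeping variable has error $|10\delta-e_0-\delta/K\pm\phi|\le4.7\delta$, and violation at most $12\delta^2$.

The column $a'$ of a sleeping variable has violation at least $17\delta^2$. A nearly greedy iteration therefore selects a violation of at least $12.75\delta^2$, which excludes the anchors and the rows of sleeping variables.

We check that (6) is preserved. Selecting the parent gate leaves $\phi\le D\mu$. If row $a$ is selected, all violations are below $83\delta^2$, so the state is calm by (4). Then $\phi\le(D+1/4)\mu$ before the update, and the update multiplies it by at most $1.01$. In both cases $\phi\le2D\mu=\delta/2$.

The entries $t,q$ change only when $a$ or $a'$ is selected. One of these lines has marginal $1+10\delta$ and contains both entries; call it *long*. The other has marginal $1$ and does not contain $q$; call it *short*.

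- Selecting the short line keeps $q$ and gives $t\in[1-\delta/2,1]$.
- Selecting the long line keeps $q/t$ and gives $t+q\in[1+9.5\delta,1+10\delta]$. The bound on $q/t$ then implies $q\le10.5\delta$, and so $t\ge1-\delta$.

This completes the induction. Each variable has an anchor whose only entry is $6$ and whose marginal is $6+\delta$. Part (i) follows.

**Step 3: reading the values.** Suppose that all violations are below $26\delta^2$. The state is calm, and the lines $a,a'$ have errors at most $7.5\delta$.

Take a flipped variable and consider which of $a,a'$ was selected last.

- If it was the short line, the long line has sum at most $1+q+\delta/2$. This sum must be at least $1+2.5\delta$.
- If it was the long line, the short line has sum at least $1+9.5\delta-q$. This sum must be at most $1+7.5\delta$.

Either way, $2\delta\le q\le10.5\delta$. As the anchors have not been rescaled, a flipped rising variable has $\xi=q/\delta\in[2,10.5]$. A flipped falling variable has $K\xi=(t/t_0)(\delta/q)\in[1/11,1]$. A sleeping variable has $u_a=1$.

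Thus the signal of every variable is within a factor $11$ of $1$ if it is true, and of $1/K$ if it is false. By (5), the signal of an OR gate is within a factor $2N$ of the largest signal of its children. That of an AND gate is within a factor $2N$ of the smallest. Going up the tree proves (ii). ∎

### 3.3 Proof of Theorem 2

Apply the construction to
$$\bigwedge_{i=1}^M\,(X_{2i-1}\vee X_{2i}),\tag{7}$$
where $X_j$ is falling for odd $j$, is rising for even $j$, and has level $\theta_j=(19-j/M)\delta^2$. Here $D=2$ and $n=6M-1$. Since $\delta$ and $\mu$ are absolute constants, all normalized marginals are $\Theta(1/n)$. Take $K=e^L$, which is at least $Q^3$ for a suitable $C_0$. The bounds on the parameters follow from (3).

Greenkhorn terminates by Lemma 5(a,b). Since $\epsilon\le\delta/32$, Lemma 7(i) shows that it first flips all the variables, in the order $X_1,\dots,X_{2M}$. After $j$ flips, the formula is false exactly when $j$ is odd. By Lemma 7(ii), the coordinate of the root moves by at least
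$$\log(K/Q^2)\ge L/3$$
between any two consecutive flips.

It remains to show that each update of the root in this period moves it by less than $10$. Fix such an update, and let $z$ be the state just before the most recent selection of a line $a$ or $a'$. That line had violation at most $62\delta^2$, so $z$ is calm. Its selection changed the signals of the variables by a factor of at most $2$, and only gates have been selected since.

Let $z'$ minimize $f$ over the coordinates of the gates, with the other coordinates fixed at their present values. A minimizer exists by (1), because the logarithms of the entries on the tree edges determine the coordinates of the gates. At $z'$ every gate matches its marginal.

Both $z$ and $z'$ therefore satisfy (5), with the interval $[1/2,4]$. Their signals differ by a factor of at most $2\cdot8=16$ at the OR gates, and at most $16\cdot8=128$ at the root. By Lemma 5(c), the iterates stay within $\log128$ of $z'$ while only gates are selected. The update thus has size at most $2\log128<10$.

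The root is selected at least $(2M-1)L/30$ times and has $M$ nonzero entries. Hence $W=\Omega(n^2L)$. ∎

### 3.4 Proof of Theorem 3

**Part (a).** By Lemma 5(c), each coordinate $z_i$ stays in an interval of length $2R$. Call an update *mild* if its increment satisfies $h\ge-1$. A mild update has
$$\rho_i\le w_i\max(1,h)\le2R\beta/n.$$
The expected work of an iteration, counted only when it is mild, is thus at most $2m\,g(2R\beta/n)/Z$.

By Lemma 5(b), the violations that are at least $\epsilon^2/(24n)$ sum to at least $\epsilon^2/12$. So the expected selected violation is at least $g(\epsilon^2/(24n))\,\epsilon^2/(12Z)$. Lemma 6 gives
$$\mathbf E[W_{\rm mild}]\le24\,m\Gamma\Delta/\epsilon^2.$$

Every other update lowers its coordinate by more than $1$, while a mild update raises it by at most $2R$. A line with $k$ mild updates therefore has at most $2R(k+1)$ others. Consequently $W\le3RW_{\rm mild}+4Rm$, which proves (a).

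**Part (b).** Variables with close levels now flip in a random order. We restore the order in (7) with the amplification formulas of Valiant (1984).

*Amplification.* Let
$$\Phi(p)=(1-(1-p)^2)^2,\qquad p_*=(3-\sqrt5)/2.$$
Then $\Phi(p)<p$ on $(0,p_*)$, $\Phi(p)>p$ on $(p_*,1)$, and $\Phi'(p_*)=4p_*>3/2$. Also, $\Phi(p)\le4p^2$ and $1-\Phi(p)\le2(1-p)^2$.

Define $\tau_*$ by $1-e^{-\tau_*}=p_*$, and put $p_\pm=1-\exp(-\tau_*e^{\pm1/(2M)})$. These two points are at distance $\Omega(1/M)$ from $p_*$. Their iterates under $\Phi$ leave a fixed neighbourhood of $p_*$ within $\log_{3/2}M+O(1)$ steps. After $O(1)$ further steps, they converge quadratically to $0$ and $1$. So for some $k=\log_{3/2}M+O(\log\log M)$,
$$\Phi^{\circ k}(p_-)\le\frac1{40M},\qquad \Phi^{\circ k}(p_+)\ge1-\frac1{40M}.\tag{8}$$
Since $\log_{3/2}4<3.42$, we have $4^k\le M^{3.5}$ for large $M$.

*The instance.* Replace each rising $X_j$ in (7) by a *block*, obtained by $k$ nested applications of $(\cdot\vee\cdot)\wedge(\cdot\vee\cdot)$ to $4^k$ new rising variables of level $\theta_j$. Replace each falling $X_j$ in the same way, using falling variables and exchanging $\wedge$ with $\vee$. If the variables of a block have flipped independently with probability $p$, then the block has changed its value with probability $\Phi^{\circ k}(p)$.

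To make the root dense, give it $M4^k$ extra clauses. Each is the OR of a rising variable of level $19\delta^2$ and a falling variable of level $17\delta^2$. Insert one-input gates above the falling blocks and above their variables, so that the result is a formula in our sense.

Then $V=4M4^k$, $N\le4V$, $n=O(M^{4.5})$ and $D=O(\log n)$. The root has at least $n/32$ nonzero entries. Take $K=Q^3$ and $\epsilon=\delta/32$. By (3), the parameters are as stated. For large $M$, we also have $12\delta^2/\Sigma\ge1/(n\log^5n)$.

*The run is nearly greedy.* In a state covered by Lemma 7, the largest normalized violation is at least $17\delta^2/\Sigma$. By the assumption on $g$, the next iteration fails to be nearly greedy with probability at most
$$2n(3/4)^{20\log n}\le2n^{-4}.$$
Otherwise it decreases $f$ by at least $1/(n\log^5n)$, which can happen only $O(n\log^7n)$ times. So, with probability $1-o(1)$, all variables flip and all iterations up to the last flip are nearly greedy.

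*The order of the flips.* In a state covered by Lemma 7, conditionally on a flip, a sleeping variable of level $\theta$ is chosen with probability proportional to $g(\theta/\Sigma)$. Independent exponential clocks with these rates ring in an order with the same law. We may therefore draw the clocks in advance and let the flips follow their order, for as long as the run is nearly greedy.

The rates $\nu_j=g(\theta_j/\Sigma)$ satisfy
$$\nu_j/\nu_{j+1}\ge(\theta_j/\theta_{j+1})^{20\log n}\ge e^{1/M}.$$
By (8), with probability at least $1-1/(20M)$, block $j$ changes its value at a clock time in
$$\big(\tau_*e^{-1/(2M)}/\nu_j,\ \tau_*e^{1/(2M)}/\nu_j\big].$$
These intervals are disjoint and increase with $j$. Hence the blocks change in the order $1,\dots,2M$ with probability at least $9/10$.

An extra clause becomes false only if its falling variable flips first. This has probability at most $(17/19)^{20\log n}\le n^{-2}$. So all extra clauses stay true with probability $1-o(1)$.

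When all these events occur, the formula changes its value $2M$ times. By Lemma 7(ii), the root is selected at least $2M-1$ times. Therefore
$$W\ge(2M-1)\,n/32=\Omega(n^{11/9}),$$
which exceeds $n^{6/5}$ for large $M$. ∎

### 3.5 Proof of Theorem 4

**Part (a).** For Greenkhorn, apply Lemma 6 with $d_I\le n$ and $\rho_I\ge\epsilon^2/(12n)$. For finite $\alpha$, Hölder's inequality gives
$$\sum_id_i\rho_i^\alpha\le\frac{\|d\|_{1+\alpha}}{\|\rho\|_{1+\alpha}}\sum_i\rho_i^{1+\alpha}.$$
We have $\|d\|_{1+\alpha}^{1+\alpha}\le2mn^\alpha$. Lemma 5(b) gives $\|\rho\|_{1+\alpha}\ge(2n)^{-\alpha/(1+\alpha)}\epsilon^2/6$. Divide by $Z$ and apply Lemma 6.

**Part (b).** This construction is independent of Section 3.2. Let $M$ be a large integer, $H=\lceil M^{(\gamma-1)/(2-\gamma)}\rceil$ and $N=HM$. For a parameter $3\le R_0\le M^{\alpha/(2\alpha+2)}$, set
$$G=(MR_0^2)^{\alpha/(2\alpha+1)},\qquad h=R_0/G.$$
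Then $(Mh^2)^\alpha=G\le M$ and $hR_0\le1$.

There are $n=H+2N$ indices: $H$ *heavy*, $N$ *light* and $N$ *isolated*. Before normalization, the nonzero entries are as follows.

| Position | $A$ | $P^*$ |
|---|---|---|
| heavy diagonal | $M$ | $M$ |
| light diagonal | $1$ | $1$ |
| isolated diagonal | $1/2$ | $1$ |
| any heavy row and light column | $e^{-R_0}h/H$ | $h/H$ |

The marginals are the line sums of $P^*$, whose total mass lies in $[3N,4N]$. We obtain $P^*$ by scaling heavy rows by $e^{R_0}$, heavy columns by $e^{-R_0}$ and isolated rows by $2$. Thus $R\le R_0$, and (1) gives $\Delta\le(NhR_0+N)/(3N)\le1$. Moreover, $m=\Theta(HN)=\Theta(n^\gamma)$ and $M=\Theta(n^2/m)$.

Put $J=\lfloor G/3\rfloor$ and $k_0=\lfloor6^{-\alpha}N/25\rfloor$. During the first $k_0$ iterations, at least $N/2$ isolated entries are untouched. So $\mathrm{dist}\ge1/8$ and the algorithm does not stop. Since $\rho(1,1/2)>1/6$, we also have $Z\ge6^{-\alpha}N$. Here we use unnormalized violations, which give the same probabilities.

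Call one of these iterations *early* if no heavy row or light column has yet been selected $J$ times. For a heavy index $i$, selecting its row multiplies $\max(u_i,1/v_i)$ by at most $1+h$, and selecting its column does not increase it. The same holds for a light index, with rows and columns exchanged. So at an early iteration, each off-diagonal entry is at most
$$e^{2hJ-R_0}h/H\le h/(2H).$$
It follows that the heavy diagonal entries lie in $[M,M(1+h)]$ and the light ones in $[1,1+h]$. By (2), heavy lines have violation at most $Mh^2$, and light lines at most $h^2$.

An early iteration therefore selects any given heavy or light line with probability at most $6^\alpha G/N$. The probability that this line is selected in $J$ early iterations is at most
$$\binom{k_0}{J}\Big(\frac{6^\alpha G}{N}\Big)^J\le\Big(\frac{eG}{25J}\Big)^J\le2^{-J}.$$
As $J$ is at least a positive power of $N$, all $k_0$ iterations are early with probability at least $1/2$.

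At an early iteration, the errors of the row and column of a heavy index add up to at least $Mh/2$. Indeed, their marginals differ by $Mh$, while their sums differ by at most $Mh/2$. One of them thus has violation at least $Mh^2/64$.

The heavy lines consequently have total weight at least $64^{-\alpha}HG$, a quantity that is at most $N$. The other $4N$ lines have weight at most $1$ each. So a heavy line is selected with probability at least $64^{-\alpha}HG/(5N)$, and the expected number of such selections is $\Omega(HG)$.

A heavy column has violation zero at the start and after each of its selections, until its row is next selected. Since $g(0)=0$, at least half of the heavy selections are rows. Each costs $N+1$, so $\mathbf E[W]=\Omega(mG)$. The choice $R_0=M^{\alpha/(2\alpha+2)}$ gives $G=M^{\alpha/(1+\alpha)}$, and the choice $R_0=3$ gives the second claim. ∎

## 4 Discussion and faster implementations

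One might hope to escape Theorem 2 with a data structure that avoids reading the dense rows. Greedy selection is known to be related to similarity search (Dhillon et al., 2011). Lemma 7 turns this relation into a reduction.

**Theorem 8.** *Let $0<\kappa<1$ and $\epsilon=10^{-8}$. Suppose that some algorithm outputs the sequence of lines selected by Greenkhorn in time $O(n^{2-\kappa})$, on instances with $m=O(n)$, marginals $\Theta(1/n)$, $R,\Delta=O(\log n)$ and rational data of $O(\log n)$ bits. Then, given subsets $E_1,\dots,E_M,F_1,\dots,F_M$ of $\{1,\dots,d\}$, one can decide in time $O((Md)^{2-\kappa})$ whether $E_i\subseteq F_j$ for some $i,j$.*

After complementing the $F_j$, this is the Orthogonal Vectors problem. Such a running time for it would refute the Strong Exponential Time Hypothesis (Williams, 2005). Note that the sequence to be output has only $O(n\log n)$ terms.

*Proof.* Add the same $d$ new elements to all the sets. Discard every element that lies in no $F_j$, together with the sets $E_i$ that contain it. For each remaining element $x$, take the formula
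$$\bigwedge_{j:\,x\in F_j}(X_{j,x}\vee Y_{j,x}),$$
with $X_{j,x}$ falling and $Y_{j,x}$ rising. Apply the construction of Section 3.2 with $K=Q^3$. Choose an integer $U=N^{O(1)}$ with $U\ge\max(2,e^{\|z^*\|_\infty})$, and put $\eta=\mu/(4NU)$.

For each $E_i$, add a *test* row and a test column. They share an entry equal to $t_i$ in $A$ and to $1$ in $P^*$, where $t_i\in(1/2,1)$ is chosen below. Join the test column to the root of every $x\in E_i$ by an entry $\eta$ in both matrices.

Since $z^*=0$ at the roots, $P^*$ is still a scaling of $A$. By Lemma 5(c), every root has $u\le U$ throughout the run. So in any line, the entries that started at $\eta$ always sum to at most $\mu/4$. The marginal of a root has also grown by at most $\mu/4$.

Hence (4) and (5) remain valid, and so does Lemma 7 until a test line is first selected. The only change is that $\Sigma\le10N$, which gives $\mathrm{dist}\ge\delta/40>\epsilon$.

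Until then, test column $i$ has violation
$$\psi_i(S_i)=\rho(1+\eta|E_i|,\ t_i+S_i),\qquad S_i=\eta\sum_{x\in E_i}u_x\le\mu/4.$$
Choose $t_i$ so that $\psi_i(\eta/(2Q))=18\delta^2$. On $[0,\mu/4]$, we then have $-7\delta\le\psi_i'\le-5\delta$ and $\psi_i<19\delta^2$.

Give the variables equally spaced levels in the interval $18\delta^2\pm\delta\eta/Q$. Then $\psi_i(S)$ is above all levels for $S\le\eta/(4Q)$, and below all levels for $S\ge\eta/Q$. The test row is below all levels too, because
$$\rho(1,t_i)\le(1+\eta|E_i|)\,\rho(1,t_i)=\psi_i(\eta|E_i|t_i).$$

Order the levels so that, for $j=1,\dots,M$ in turn, first all the $X_{j,x}$ flip and then all the $Y_{j,x}$. The set of false roots is always contained in some $F_j$. It equals $F_j$ just before the first $Y_{j,x}$ flips.

Suppose that Greenkhorn selects a test line before the last flip. At the first such selection all violations are below $19\delta^2$, so Lemma 7(ii) applies. The selected line must be a test column with $S_i<\eta/Q$. Hence all roots in $E_i$ are false, and $E_i\subseteq F_j$ for some $j$.

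Conversely, suppose that $E_i\subseteq F_j$ and that no test line is selected before the last flip. Just before the first $Y_{j,x}$ flips, Lemma 7(ii) gives $S_i\le\eta NQ/K\le\eta/(4Q)$. Test column $i$ is then more violated than the selected column, a contradiction.

The sequence of selected lines therefore decides the problem. The instance has $n=\Theta(Md)$ and $m=O(n)$. All comparisons above have slack at least $n^{-O(1)}$, so the numbers $t_0$ and $t_i$ can be rounded to $O(\log n)$ bits. The instance can then be built in time $n\,\mathrm{polylog}(n)$. ∎

## 5 Conclusion

The sampling rules of Abid and Gower share one iteration bound, but their running times on sparse kernels can differ by a factor of almost $n$. Greenkhorn gains nothing from sparsity in the worst case. Moderately greedy sampling keeps nearly linear work when the marginals are balanced and the scaling factors are moderate.

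We have not optimized the constants or the dependence on $\epsilon$, and our lower bounds for the stochastic rules concern implementations that read the selected line. Two exponents remain open. One is the best exponent in Theorem 3(b). The other is the exponent in Theorem 4 when $R$ is bounded, which lies between $\alpha/(1+2\alpha)$ and $\alpha/(1+\alpha)$.

## References

- Abid, B. K. and Gower, R. M. (2018). Greedy stochastic algorithms for entropy-regularized optimal transport problems. arXiv:1803.01347.
- Altschuler, J. and Parrilo, P. (2020). Near-linear convergence of the Random Osborne algorithm for Matrix Balancing. arXiv:2004.02837.
- Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NIPS*.
- Chakrabarty, D. and Khanna, S. (2018). Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. arXiv:1801.02790.
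- Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NIPS*.
- Dhillon, I., Ravikumar, P. and Tewari, A. (2011). Nearest neighbor based greedy coordinate descent. *NIPS*.
- Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. *STOC*.
- He, K. (2025). Phase transition of the Sinkhorn–Knopp algorithm. arXiv:2507.09711.
- He, K. (2026). Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787.
- Lin, T., Ho, N. and Jordan, M. I. (2019). On efficient optimal transport: an analysis of greedy and accelerated mirror descent algorithms. arXiv:1901.06482.
- Luo, J., Yang, D. and Wei, K. (2023). Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for optimal transport. arXiv:2305.14939.
- Nutini, J., Schmidt, M., Laradji, I., Friedlander, M. and Koepke, H. (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.
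- Schmitzer, B. (2019). Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing* 41(3).
- Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms* 5(3).
- Wang, G. (2026). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.
- Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
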